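# Randomized Compression of Rank-Structured Matrices with a Single Sampling Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the result of Levitt and Martinsson that a strongly admissible $\mathcal H^1$, uniform $\mathcal H^1$, or $\mathcal H^2$ matrix of rank $k$ in $d$ dimensions can be recovered from $O(6^dk\log N)$ matrix-vector products in quasilinear time. The original argument uses three constraint graphs, three periodic patterns, and two low-rank algorithms. The proof here uses one pattern, of period three, and one low-rank formula. A single Gaussian matrix serves the whole tree, so the sample of a box is the sum of the samples of its children. This also lowers the pre-factor for $\mathcal H^1$ matrices from $6^d$ to $6^d-3^d$, which is optimal for test vectors chosen in advance.

## 1. Introduction

This note concerns $N\times N$ matrices that split, along a known tree of boxes, into blocks that are either small or of rank at most $k$. Such a matrix $A$ is to be written down in compressed form, given only the ability to apply $A$ and $A^*$ to vectors.

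Levitt and Martinsson [4] solve this problem by refining the peeling algorithm of Lin, Lu, and Ying [6]. They obtain test matrices by coloring three graphs: one for the low-rank blocks of a level, one for shared bases, and one for the dense blocks. Three periodic patterns then bound the numbers of colors:
$$\chi^{\rm nonunif}\le 6^d,\qquad \chi^{\rm unif}\le 5^d,\qquad \chi^{\rm leaf}\le 3^d .$$
For a tree of depth $L$ with at most $m$ points per leaf, the resulting numbers of products are
$$2k\,6^d(L-1)+3^dm\qquad\text{and}\qquad k(6^d+5^d)(L-1)+3^dm. \tag{1.1}$$
The first is for $\mathcal H^1$ matrices, and the second is for the other two formats. The main result of [4] is stated there as a series of cost estimates (Sections 4.1.4, 4.1.5, 4.2.1, and 4.3.1). The following theorem collects them and sharpens (1.1).

**Theorem 1.1.** *Let $A$ have $\mathcal H^1$, uniform $\mathcal H^1$, or $\mathcal H^2$ structure of rank $k\ge1$ on a tree of depth $L\ge2$. With probability one, a representation of $A$ in the same format can be computed from $\ell$ products with $A$ and $A^*$, all test vectors being chosen in advance.*

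*(a) For the $\mathcal H^1$ format, $\ \ell\le 2k\,[\,2^d+(6^d-3^d)(L-1)\,]+3^dm$.*

*(b) For the other two formats, $\ \ell\le k\,[\,2^d+(6^d+d\,3^d)(L-1)\,]+3^dm$.*

*(c) Given any colorings of the graphs of [4], these counts can be replaced, respectively, by*
$$2k\sum_{l=2}^L\chi_l^{\rm nonunif}+m\chi^{\rm leaf}\qquad\text{and}\qquad k\sum_{l=2}^L\big(\chi_l^{\rm nonunif}+\chi_l^{\rm unif}\big)+m\chi^{\rm leaf}.$$

*For fixed $d$, $m=O(k)$, $L=O(\log N)$, and $\ell=O(kL)$, the remaining work is $O(k^2N\log^2N)$. It is $O(k^2N\log N)$ for an $\mathcal H^2$ matrix on a tree with $O(N/k)$ boxes.*

The counts in (a) and (b) never exceed (1.1), since $2^d\le3^d$ and $2^d+d\,3^d\le5^d$. (The last inequality holds for $d=1,2$, and its left side grows by a factor less than $5$ from then on.) Section 4.5 gives the dependence of the work on $d$ and on the number of colors.

The simplification is that the pattern of period three, which [4] uses only for dense blocks, suffices for every step when it is applied to the *parents* of the boxes being sampled. Parts (a) and (b) therefore need no constraint graphs and no patterns of period five or six. One formula recovers the blocks in all three formats, with no second adaptive round of sampling and no randomized enrichment of bases. Part (c) follows from that formula and the definition of a color.

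Ranks and arithmetic are exact throughout. Oversampling amounts to replacing $k$ by $k+p$. For blocks of only approximately low rank, [4] gives experiments and no error bound. No such bound is claimed here, and the present variant has not been tested numerically.

**Remark 1.2 (Related work).** Subtracting the coarse levels before sampling the fine ones, and merging block factors into shared bases, are ideas from [6]; see also [7]. Lemma 2.1 is the generalized Nyström formula [8], which was used for peeling under weak admissibility in [2]. Lemma 4.1 is the column grouping of Curtis, Powell, and Reid [3], applied with the leaf pattern of [4]. The closest precedent I know for omitting one child per box is the Haar basis probing of Schäfer and Owhadi [11], who recover sparse Cholesky factors and also color by parent boxes. For nested bases, [5] and [12] carry one pair of sketches through the tree and need only $O(k)$ products. Those methods do not address the $\mathcal H^1$ formats.

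Section 2 proves the low-rank formula, Section 3 defines the formats, and Section 4 proves the theorem.

## 2. Preliminaries

### 2.1. Notation

Matrices are real. The transpose of $A$ is $A^*$, its pseudoinverse is $A^\dagger$, and $A(I,J)$ is its submatrix with rows $I$ and columns $J$. A matrix is *known on $I$* if its rows indexed by $I$ have been computed.

Fix one $N\times k$ matrix $G$ with independent standard Gaussian entries. For an index set $I$, let $G_I$ be $G$ with the rows outside $I$ set to zero.

### 2.2. Randomized compression

**Lemma 2.1.** *Let $\operatorname{rank}A(I,H)\le k$ and $J\subseteq H$. Put $Y=(AG_H)(I,:)$ and $Z=(A^*G_I)(J,:)$. With probability one,*
$$A(I,J)=WZ^*,\qquad\text{where}\quad W=Y\big(G(I,:)^*\,Y\big)^\dagger. \tag{2.1}$$

*Proof.* Write $A(I,H)=UV^*$, where $U$ and $V$ each have $r\le k$ linearly independent columns. The case $r=0$ is trivial. Otherwise, $P=G(I,:)^*U$ and $Q=V^*G(H,:)$ almost surely have rank $r$, since each has an $r\times r$ minor that is a nonzero polynomial in $G$. Cancelling $P$ on the left and $Q$ on the right in $PQ(PQ)^\dagger PQ=PQ$ gives $Q(PQ)^\dagger P=\mathrm{Id}$. As $Y=UQ$, it follows that
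$$W\,G(I,:)^*A(I,H)=UQ(PQ)^\dagger PV^*=A(I,H).$$
Now keep the columns in $J$. ∎

The lemma will be applied to finitely many index sets, none of which depends on $G$. Almost surely, all these applications succeed together. They need not be independent.

## 3. Rank-structured matrices

The indices $1,\dots,N$ label points in $[0,1]^d$. For $0\le l\le L$, partition this cube into dyadic cubes of side $2^{-l}$. Those that contain a point are the *boxes* of level $l$. A box is named by its integer coordinates $\tau\in\mathbb Z^d$, so its parent is $\lfloor\tau/2\rfloor$. Let $I_\tau$ index its points, and write $G_\tau=G_{I_\tau}$. As in the tessellation of [4], the dense blocks lie on level $L$, where $|I_\tau|\le m$. The tree need not be fully populated.

Two boxes on one level are *neighbors* if their coordinates differ by at most $1$ in every direction. Let $\hat I_\tau$ be the union of the index sets of the neighbors of $\tau$, including $\tau$ itself. Neighbors have neighboring parents, so $\hat I_\beta\subseteq\hat I_\tau$ when $\beta$ is a child of $\tau$. Put $J_\beta=\hat I_\tau\setminus\hat I_\beta$.

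A pair $(\alpha,\beta)$ on one level is *admissible* if the two boxes are not neighbors but their parents are. Thus $J_\beta$ consists of the boxes admissible with $\beta$. There are at most
$$c=6^d-3^d$$
of these. The matrix $A$ has

- *$\mathcal H^1$ structure* if $A_{\alpha\beta}=A(I_\alpha,I_\beta)$ has rank at most $k$ for every admissible pair;
- *uniform $\mathcal H^1$ structure* if $A(I_\alpha,J_\alpha)$ and $A(J_\alpha,I_\alpha)$ have rank at most $k$ for every $\alpha$;
- *$\mathcal H^2$ structure* if $A(I_\alpha,\hat I_\alpha^{\,c})$ and $A(\hat I_\alpha^{\,c},I_\alpha)$ have rank at most $k$ for every $\alpha$, the superscript denoting the complement.

Each condition implies the one before it. A representation consists of the dense blocks between neighbors on level $L$, together with factorizations $A_{\alpha\beta}=UB_{\alpha\beta}V^*$ of the admissible blocks, where $U$ and $V$ have at most $k$ orthonormal columns. In the uniform format, $U=U_\alpha$ and $V=V_\beta$ each depend on one box only. In the $\mathcal H^2$ format the bases are also *nested*: if $\alpha$ is a child of $\sigma$, the rows of $U_\sigma$ belonging to $\alpha$ equal $U_\alpha E_\alpha$ for a small transfer matrix $E_\alpha$, and likewise for $V$.

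Let $A^{(l)}$ be $A$ with all blocks between neighbors on level $l$ set to zero. Then $A^{(1)}=0$, and $A^{(l+1)}$ is $A^{(l)}$ plus the admissible blocks of level $l+1$.

## 4. Compressing rank-structured matrices with one pattern

### 4.1. $\mathcal H^1$ matrix compression

#### 4.1.1. The sampling pattern

**Lemma 4.1.** *Suppose that $A^{(l)}$ is known. For each box $\tau$ on level $l$, let $X_\tau$ be an $N\times q$ matrix that vanishes outside the rows $I_\tau$. Then $3^dq$ products with $A$ determine $AX_\tau$ on $\hat I_\tau$ for all $\tau$. The same holds for $A^*$.*

*Proof.* The matrix $(A-A^{(l)})X_\tau$ equals $AX_\tau$ on $\hat I_\tau$ and vanishes elsewhere. Distinct boxes that are congruent modulo $3$ have no common neighbor, so their sets $\hat I_\tau$ are disjoint. For each of the $3^d$ residue classes, let $\Omega$ be the sum of the $X_\tau$ in the class. Then $A\Omega-A^{(l)}\Omega$ equals $AX_\tau$ on $\hat I_\tau$ for every $\tau$ in the class. The neighbor relation is symmetric, so the argument applies to $A^*$ as well. ∎

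Matrices $X_\tau$ with fewer than $q$ columns are padded with zeros.

#### 4.1.2. Compressing levels $2,\dots,L$

The following statement is established by induction on $l$:

> $(S_l)$ The matrix $A^{(l)}$ is known, and $AG_\tau$ and $A^*G_\tau$ are known on $\hat I_\tau$ for every box $\tau$ on level $l$.

Since $A^{(1)}=0$, direct multiplication gives $(S_1)$ with at most $2\cdot2^dk$ products.

Assume $(S_l)$, with $l<L$. For each $\tau$ on level $l$, form $X_\tau$ by placing side by side the matrices $G_\beta$ of all children $\beta$ of $\tau$ except one. Apply Lemma 4.1 to $A$ and to $A^*$, using $3^d(2^d-1)k=ck$ products with each. The samples of the omitted child follow by subtraction, because
$$G_\tau=\sum_{\beta\text{ child of }\tau}G_\beta .$$
Hence $AG_\beta$ and $A^*G_\beta$ are known on $\hat I_\tau=J_\beta\cup\hat I_\beta$ for every child $\beta$ of every $\tau$.

If $(\alpha,\beta)$ is admissible on level $l+1$, then $I_\alpha\subseteq J_\beta$ and $I_\beta\subseteq J_\alpha$. So $AG_\beta$ is known on $I_\alpha$, and $A^*G_\alpha$ is known on $I_\beta$. Lemma 2.1, with $I=I_\alpha$ and $J=H=I_\beta$, gives
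$$A_{\alpha\beta}=W_{\alpha\beta}Z_{\alpha\beta}^*. \tag{4.1}$$
Orthonormalizing the two factors puts the block in the required form. This determines $A^{(l+1)}$, and the rows $\hat I_\beta$ of the samples complete $(S_{l+1})$.

For an illustration, take the one-dimensional example of [4], in which boxes $4,\dots,7$ have children $8,\dots,15$. Level 3 now takes three test matrices in place of six, namely $G_8+G_{14}$, $G_{10}$, and $G_{12}$. The sample of $A_{8,11}$ is found in the rows $I_8$ of $AG_5-AG_{10}$.

#### 4.1.3. Extracting the dense blocks

Apply Lemma 4.1 on level $L$, with $X_\tau$ equal to the columns $I_\tau$ of the identity matrix. This returns every $A(\hat I_\tau,I_\tau)$ from $3^dm$ products. The total is at most $2\cdot 2^dk+2ck(L-1)+3^dm$, and all test vectors depend only on the tree and $G$. Part (a) is proved.

### 4.2. Uniform $\mathcal H^1$ matrix compression

Keep the products with $A^*$ and the leaf step as they are, and drop $AG_\tau$ from $(S_l)$. Under uniform structure, $A$ can be sampled on halves of boxes in place of children.

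A *half* of $\tau$ in direction $i$ is the union of the sets $I_\beta$ over the children $\beta$ with a prescribed $i$th coordinate. Choose one half $H_i$ in each direction, and apply Lemma 4.1 with
$$X_\tau=[\,G_\tau\ \ G_{H_1}\ \cdots\ G_{H_d}\,].$$
This takes $(d+1)3^dk$ products. The opposite halves follow by subtraction, so $AG_H$ is known on $\hat I_\tau$ for every half $H$ of $\tau$.

Let $(\alpha,\beta)$ be admissible, with $\beta$ a child of $\tau$. Then $|\alpha_i-\beta_i|\ge2$ for some $i$. Let $H$ be the half of $\tau$ in direction $i$ that contains $I_\beta$. Every child in $H$ has $i$th coordinate $\beta_i$ and is therefore admissible with $\alpha$. Thus $H\subseteq J_\alpha$, and $A(I_\alpha,H)$ has rank at most $k$. Lemma 2.1, with $I=I_\alpha$ and $J=I_\beta$, again gives (4.1).

The start of the induction costs $2^dk$ products, and each later level costs $ck+(d+1)3^dk=(6^d+d\,3^d)k$. With the leaf step, this is the count in (b).

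Shared bases require no further products. By (2.1), the columns of $W_{\alpha\beta}$ lie in the range of $A(I_\alpha,J_\alpha)$. By (4.1), they span that range as $\beta$ varies. Let $U_\alpha$ be an orthonormal basis for these columns. In the same way, the columns of the $Z_{\alpha\beta}$, as $\alpha$ varies, give an orthonormal basis $V_\beta$ for the range of $A(J_\beta,I_\beta)^*$. Both bases have at most $k$ columns, and
$$A_{\alpha\beta}=U_\alpha B_{\alpha\beta}V_\beta^*,\qquad B_{\alpha\beta}=(U_\alpha^*W_{\alpha\beta})(Z_{\alpha\beta}^*V_\beta). \tag{4.2}$$

### 4.3. $\mathcal H^2$ matrix compression

The sampling is that of Section 4.2. Start with empty bases on level 1. When forming $U_\alpha$ for a child $\alpha$ of $\sigma$, also include the columns of $U_\sigma|_\alpha$, the restriction of $U_\sigma$ to the rows belonging to $\alpha$.

Since $\hat I_\alpha^{\,c}=\hat I_\sigma^{\,c}\cup J_\alpha$, induction shows that $U_\alpha$ is a basis for the range of $A(I_\alpha,\hat I_\alpha^{\,c})$. It therefore has at most $k$ columns. The bases are nested, with $E_\alpha=U_\alpha^*\,U_\sigma|_\alpha$. Treat $V_\alpha$ in the same way and use (4.2). This completes the proof of (b).

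### 4.4. Test matrices for a given tree

Let $\alpha$ be a child of a box $\sigma$ on level $l$. The rows $I_\alpha$ of $A-A^{(l)}$ agree with $A$ in the columns $\hat I_\sigma$ and vanish elsewhere. So, for any index set $C$,
$$(A-A^{(l)})G_C=AG_H\ \text{ on } I_\alpha,\qquad\text{where } H=C\cap\hat I_\sigma, \tag{4.3}$$
and the same holds for $A^*$.

In [4], a color specifies the set $C$ of rows on which a test matrix is nonzero. By the definition of the three graphs, their colorings supply, respectively:

1. a set with $C\cap\hat I_\sigma=I_\beta$ for each admissible pair $(\alpha,\beta)$;
2. a set with $C\cap\hat I_\sigma=J_\alpha$ for each box $\alpha$;
3. a set with $C\cap\hat I_\alpha=I_\beta$ for each pair of neighbors $(\alpha,\beta)$ on level $L$.

Proceed level by level, with (4.3) in place of Lemma 4.1. For an $\mathcal H^1$ matrix, use the first family for both $A$ and $A^*$, and apply Lemma 2.1 with $H=I_\beta$. For the other formats, use the second family for $A$ and the first for $A^*$, apply Lemma 2.1 with $H=J_\alpha$, and form the bases as before. Each color costs $k$ products.

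For the dense blocks, replace $G$ by the $N\times m$ matrix $D$ with $D(I_\beta,:)=[\,\mathrm{Id}\ \ 0\,]$ for every leaf $\beta$. For a set $C$ as in item 3, the rows $I_\alpha$ of $(A-A^{(L)})D_C$ are $[\,A_{\alpha\beta}\ \ 0\,]$. Each color costs $m$ products. Part (c) is proved.

**Remark 4.2.** The chromatic bounds of [4] have not been used. For completeness, they come from taking $C$ to be a residue class modulo $6$, the complement of $\alpha+\{-1,0,1\}^d+5\mathbb Z^d$, and a residue class modulo $3$. These choices satisfy items 1–3 because $\hat I_\sigma$ is at most six boxes wide, its boxes differ from $\alpha$ by at most $3$ in each coordinate, and $\hat I_\alpha$ is at most three boxes wide.

**Remark 4.3.** Low-dimensional geometry can also be exploited without a graph. Suppose each box has at most $\nu$ neighbors and at most $b$ children. Let $X$ collect the unpadded matrices $X_\tau$ of Section 4.1.2. Each row of $(A-A^{(l)})X$ has at most $s=\nu(b-1)k$ nonzeros, in known positions. If $T$ is a Vandermonde matrix with $s$ columns and distinct nodes, any $s$ or fewer of its rows are independent. Hence $(A-A^{(l)})XT$ determines $(A-A^{(l)})X$. At the price of small linear solves, $\nu(b-1)$ thus replaces $6^d-3^d$ in (a). This device goes back to [9]; related random constructions appear in [1, 10].

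### 4.5. Asymptotic complexity

Pivoted QR finds the range, or the pseudoinverse, of an $n\times q$ matrix of rank $r$ in $O(nq(r+1))$ operations. The $k\times k$ matrix in (2.1) has rank at most $|I|$, so forming $W$ costs $O(k^2|I|)$. Each box has at most $c$ admissible partners. All factors, bases, and transfer matrices of one level therefore cost $O(ck^2N)$. The subtractions of samples cost $O(6^dkN)=O(ckN)$ per level, since an index lies in at most $3^d$ of the sets $\hat I_\tau$.

Beyond this, each product needs $O(N)$ operations and at most one application of some $A^{(l)}$ or its transpose. In either $\mathcal H^1$ format, such an application costs $O(ckNL)$. If $T_{\rm mult}$ and $T_{\rm flop}$ are the times for one product and one arithmetic operation, then
$$T_{\rm compress}=T_{\rm mult}\,\ell+T_{\rm flop}\,O\big(ckNL(\ell+k)\big).$$
With $\ell\sim2\chi^{\rm nonunif}kL$ and $L\sim\log N$, this is the estimate of [4, Section 4.1.5].

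In the $\mathcal H^2$ format, $A^{(l)}$ is applied as follows. Multiply by the $V_\beta^*$ on level $l$, and move up the tree with the transfer matrices. Multiply by the $B_{\alpha\beta}$, move down the tree, and finish with the $U_\alpha$ on level $l$. This costs $O(kN+ck^2n_l)$, where $n_l$ counts the boxes on levels up to $l$. If $\ell_l$ of the products involve $A^{(l)}$, then
$$T_{\rm compress}=T_{\rm mult}\,\ell+T_{\rm flop}\,O\Big(ck^2NL+\sum_l\ell_l\,(kN+ck^2n_l)\Big).$$
For fixed $d$, $n_L=O(N/k)$, and $\ell=O(kL)$, the operation count is $O(k^2NL)$. In the setting of [4, Section 4.3.1], one has $k2^{dL}=O(N)$ and $\ell_l=O(\chi k)$ with $\chi=\chi^{\rm unif}+\chi^{\rm nonunif}$. Since $n_l\le2\cdot2^{dl}$, the count is then $O\big(k^2N((\chi+c)L+c\chi)\big)$, as found there. The proof of Theorem 1.1 is complete. ∎

**Remark 4.4 (The pre-factor in (a) is optimal).** Fix $d$, and take a fully populated tree with exactly $m\ge k$ points per leaf. Level $l$ has
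$$(6\cdot2^l-8)^d-(3\cdot2^l-2)^d=c\,2^{dl}\big(1-O(2^{-l})\big)$$
admissible blocks, each of order $n=m2^{d(L-l)}$. Give each block the form $W[\,\mathrm{Id}_k\ \ T\,]$, and set the dense blocks to zero. A block then has $k(2n-k)$ parameters, which it determines whenever $W$ has rank $k$. The total number of parameters is $M=2ckN(L-O(1))$.

Suppose that $\ell$ random test vectors, drawn independently of $A$, recover each such matrix with probability one. By Fubini's theorem, some fixed choice recovers almost all of them. The observed products then define a polynomial map $\mathbb R^M\to\mathbb R^{N\ell}$ that is injective on a set of full measure. If $N\ell<M$, apply the constant rank theorem near a point where the Jacobian has maximal rank. In suitable smooth coordinates, the map is independent of one coordinate, which contradicts that injectivity. Hence $\ell\ge2(6^d-3^d)k(L-O(1))$.

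## 5. Conclusions

Once the coarse levels are subtracted, boxes that are congruent modulo three can be sampled together. This observation and the generalized Nyström formula recover $\mathcal H^1$, uniform $\mathcal H^1$, and $\mathcal H^2$ matrices within the bounds of [4]. Using one Gaussian matrix throughout lets each level reuse the near-field samples of the previous one, which gives the optimal pre-factor for $\mathcal H^1$ matrices. How this reuse affects errors when the ranks are only approximate is left open.

## References

[1] N. Amsel, T. Chen, F. D. Keles, D. Halikias, C. Musco, and C. Musco, *Fixed-sparsity matrix approximation from matrix-vector products*, arXiv:2402.09379.

[2] T. Chen, F. D. Keles, D. Halikias, C. Musco, C. Musco, and D. Persson, *Near-optimal hierarchical matrix approximation from matrix-vector products*, Proc. SODA, 2025; arXiv:2407.04686.

[3] A. R. Curtis, M. J. D. Powell, and J. K. Reid, *On the estimation of sparse Jacobian matrices*, J. Inst. Math. Appl., 13 (1974).

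[4] J. Levitt and P.-G. Martinsson, *Randomized compression of rank-structured matrices accelerated with graph coloring*, J. Comput. Appl. Math., 451 (2024); arXiv:2205.03406.

[5] J. Levitt and P.-G. Martinsson, *Linear-complexity black-box randomized compression of rank-structured matrices*, SIAM J. Sci. Comput., 46 (2024); arXiv:2205.02990.

[6] L. Lin, J. Lu, and L. Ying, *Fast construction of hierarchical matrix representation from matrix-vector multiplication*, J. Comput. Phys., 230 (2011).

[7] P.-G. Martinsson, *Compressing rank-structured matrices via randomized sampling*, SIAM J. Sci. Comput., 38 (2016).

[8] Y. Nakatsukasa, *Fast and stable randomized low-rank matrix approximation*, arXiv:2009.11392.

[9] G. N. Newsam and J. D. Ramsdell, *Estimation of sparse Jacobian matrices*, SIAM J. Algebraic Discrete Methods, 4 (1983).

[10] K. J. Pearce, A. Yesypenko, J. Levitt, and P.-G. Martinsson, *Randomized block low-rank matrix compression by tagging*, arXiv:2501.05528.

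[11] F. Schäfer and H. Owhadi, *Sparse recovery of elliptic solvers from matrix-vector products*, arXiv:2110.05351.

[12] A. Yesypenko, *Quasi-optimal randomized recovery of $\mathcal H^2$ matrices*, arXiv:2610.04574.
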